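# HIERARCHICAL BASES UNDER A DIVERGENCE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-level iteration of Bank, Welfert, and Yserentant for the mini-element discretization of the Stokes equations with Dirichlet boundary conditions on uniformly refined meshes. The velocity is preconditioned by one symmetric cycle of the hierarchical basis multigrid method, whose rate of convergence $\alpha$ tends to 1 with the number $j$ of refinements. We ask how much of this deterioration the two iterations inherit. The inner iteration inherits none: in two and three dimensions, the inexact Schur complement is spectrally equivalent to the pressure mass matrix, uniformly in $j$. In two dimensions, the outer iteration inherits asymptotically one half: with exact inner solves, its rate $\delta$ satisfies $(1-\delta)/(1-\alpha)=2+O(1/j)$, for every polygon and every initial mesh. A number of inner conjugate gradient steps independent of $j$ suffices to retain this gain.

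**Key words.** Saddle point problems, Stokes equations, hierarchical basis, inexact Schur complement.

**AMS subject classifications.** 65F10, 65N30, 65N55.

## 1. Introduction.

We are concerned with the linear system

$$\begin{bmatrix} A & B^t\\ B&0\end{bmatrix}\begin{bmatrix} v\\ q\end{bmatrix}=\begin{bmatrix} f_1\\ f_2\end{bmatrix} \tag{1.1}$$

obtained by discretizing the Stokes equations with the mini-element [1]. The matrix $A$ represents the vector Laplacian, and $B$ the negative divergence. Since the element is stable, the Schur complement $C=BA^{-1}B^t$ is spectrally equivalent to the pressure mass matrix $G$.

Bank, Welfert, and Yserentant [3] replace $A$ by a preconditioner $\hat A$, and $C$ by

$$H=B\hat A^{-1}B^t. \tag{1.2}$$

One step of their method computes $r=f_1-Av-B^tq$, finds an approximate solution $\hat p$ of

$$Hp=B(v+\hat A^{-1}r)-f_2 \tag{1.3}$$

by an inner iteration, and sets

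$$v\leftarrow v+\hat A^{-1}(r-B^t\hat p),\qquad q\leftarrow q+\hat p. \tag{1.4}$$

In their application, as here, $\hat A$ is one cycle of the hierarchical basis multigrid method [2], so that $\hat A\ge A$. Define $\alpha$ and $\delta$ by

$$1-\alpha=\min_{v\ne0}\frac{(Av,v)}{(\hat Av,v)},\qquad 1-\delta=\min_{v\neq 0,\ Bv=0}\frac{(Av,v)}{(\hat Av,v)}. \tag{1.5}$$

Then $\alpha$ is the rate of convergence of the multigrid cycle, and $\delta$ is the asymptotic rate of (1.4) when (1.3) is solved exactly [3, section 3].

This preconditioner is not optimal. After $j$ refinements, $(1-\alpha)^{-1}$ is of order $j^2$ in two dimensions [2] [17] and of order $2^j$ in three [10]. The estimates of [3] give

$$(1-\alpha)C\le H\le C,\qquad \delta\le\alpha, \tag{1.6}$$

and so charge this loss to both iterations. The computations in [3] look better on both counts. The number of inner steps does not grow with $j$, and $\delta$ is visibly smaller than $\alpha$. Are these effects of small meshes, or do they persist?

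The method has since been analyzed by Tong and Sameh [15], Zulehner [18], Peters, Reichelt, and Reusken [12], and Chen and Wu [6]. The eigenvalue problem on $\ker B$ in (1.5) is also the basis of constraint preconditioning [8]. Silvester and Wathen [14] estimate the effect of a nonoptimal velocity preconditioner on the spectrum of (1.1). These are general theories, and they do not use the structure of the hierarchical basis. That a condition number bound of the type implied by (1.6) can be strict is noted, for approximate inverses of mass matrices, in [9]. We know of no earlier result that improves the order of the first estimate in (1.6) for hierarchical bases, or that determines the gain in the second.

We show that both effects persist. In section 3 we prove, in two and three dimensions, that

$$\gamma^{-2}C\le H\le C \tag{1.7}$$

with $\gamma$ independent of $j$. In section 4 we prove, in two dimensions, that

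$$\frac{1-\delta}{1-\alpha}=2+O(1/j). \tag{1.8}$$

Asymptotically, the Stokes iteration therefore needs half as many outer steps per digit as the multigrid cycle needs for the Poisson equation. In section 5 we show that a fixed number of inner conjugate gradient steps preserves this gain. Section 6 compares the results with the data of [3].

Both results have the same source. The hierarchical basis is poor only on functions with sharp peaks at vertices. Divergence-free fields can have such peaks, so the peaks of any field can be removed without changing its divergence. This gives (1.7). In the plane, a divergence-free peak costs asymptotically twice the energy of an unconstrained one. This reflects the classical fact that the logarithm carries the factor $1/4\pi$ in the fundamental solution of the Stokes equations, and $1/2\pi$ in that of the Laplacian. This gives (1.8).

## 2. The Hierarchical Basis Multigrid Method for the Mini-Element.

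Let $\Omega\subset\mathcal R^d$, $d=2,3$, be a bounded polygonal or polyhedral Lipschitz domain. Let $\mathcal T_0$ be a simplicial triangulation, refined beforehand if necessary so that it has an interior vertex. The triangulation $\mathcal T_k$ arises from $\mathcal T_{k-1}$ by dividing every simplex into $2^d$ simplices at the midpoints of its edges. For $d=3$ we assume that the subdivision preserves shape regularity. The finest level is $j\ge1$, and $h_k=2^{-k}$.

We write $\|\cdot\|$ for Euclidean norms, $\|v\|_F^2=(Fv,v)$ for a positive definite matrix $F$, $(\cdot,\cdot)_0$ and $\|\cdot\|_0$ for the $\mathcal L^2$ inner product and norm, and $|\cdot|_m$ for the $\mathcal H^m$ seminorm. The Dirichlet form is $a(u,v)=(\nabla u,\nabla v)_0$. Finite element functions are identified with their coefficient vectors. The constants in $\lesssim$, $\simeq$, and $O(\cdot)$ depend only on $\mathcal T_0$, the shape regularity, and the constants in (2.4) below.

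Let $\mathcal N_k$ be the set of interior vertices of $\mathcal T_k$. Let $\mathcal S_k\subset \mathcal H_0^1(\Omega)$ be the space of piecewise linear functions, with nodal basis $\phi_{k,x}$, $x\in\mathcal N_k$, and interpolation operator $I_k$. Put $I_{-1}=0$ and $\mathcal N_{-1}=\emptyset$. We fix $r_0>0$ so small that, on every level $k$, the open balls $U_{k,x}$ with center $x\in\mathcal N_k$ and radius $r_0h_k$ are disjoint and lie in $\operatorname{supp}\phi_{k,x}$.

We use three known estimates. Every $u\in\mathcal S_j$ has a splitting [5] [11]

$$u=\sum_{l=0}^j u_l,\qquad u_l\in\mathcal S_l,\qquad \sum_{l=0}^j4^l\|u_l\|_0^2\lesssim|u|_1^2. \tag{2.1}$$

For $f\in\mathcal S_l$, $g\in\mathcal S_k$, and $l\le k$, the strengthened Cauchy inequality [16] [17] reads

$$|a(f,g)|\lesssim 2^{(l-k)/2}\,|f|_1\,2^k\|g\|_0. \tag{2.2}$$

Finally, the hierarchical norm $|||u|||^2=\sum_{k=0}^j|(I_k-I_{k-1})u|_1^2$ satisfies [17]

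$$|||u|||\lesssim j\,|u|_1\qquad(u\in\mathcal S_j,\ d=2). \tag{2.3}$$

Sums over levels with geometrically decaying weights will be estimated by Young's inequality for convolutions without further comment.

Let $K=(K_{kl})$ be the scalar stiffness matrix in the hierarchical basis $\phi_{k,x}$, $x\in\mathcal N_k\setminus\mathcal N_{k-1}$, partitioned by levels. On the range of $I_k-I_{k-1}$ one has $|f|_1\simeq2^k\|f\|_0$, so that $K_{kk}\simeq h_k^{d-2}I$. The relaxation on level $k$ is given by a matrix $M_k$ with

$$\|M_k\|\lesssim h_k^{d-2},\qquad X_k=M_k+M_k^t-K_{kk}\gtrsim h_k^{d-2}I. \tag{2.4}$$

This covers exact solves, and a Gauss–Seidel or symmetric Gauss–Seidel step in any ordering.

Let $M$ be the block triangular matrix with diagonal blocks $M_k$ and off-diagonal blocks $K_{kl}$, $l>k$. Then $X=M+M^t-K$ is block diagonal with blocks $X_k$. One cycle passes from the finest level to the coarsest and back, and has the error propagation matrix

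$$I-\hat K^{-1}K=(I-M^{-t}K)(I-M^{-1}K).$$

Since $M^t=X+(K-M)$, we obtain the familiar identity

$$\hat K=MX^{-1}M^t=K+R^tR,\qquad R=X^{-1/2}(K-M). \tag{2.5}$$

The $k$-th block of $Ru$ involves only the levels $l\le k$. It therefore has the form $R_kI_ku$, with a linear map $R_k$ defined on $\mathcal S_k$.

**LEMMA 2.1.** *For $f\in\mathcal S_l$ and $l\le k$,*

$$\|R_kf\|\lesssim2^{(l-k)/2}|f|_1. \tag{2.6}$$

*Furthermore, $\|u\|_{\hat K}\simeq|||u|||$ for $u\in\mathcal S_j$.*

*Proof.* For $l<k$, the vector $X_k^{1/2}R_kf$ has the entries $a(f,\phi_{k,x})$, $x\in\mathcal N_k\setminus\mathcal N_{k-1}$. Thus (2.6) follows from (2.2) and (2.4). For $f$ in the range of $I_k-I_{k-1}$, it follows from (2.4) alone. These two cases imply the case $l=k$, because $|I_{k-1}f|_1\lesssim|f|_1$ on $\mathcal S_k$.

Applying (2.2) and (2.6) to the hierarchical components of $u$ gives $|u|_1^2+\|Ru\|^2\lesssim|||u|||^2$. Conversely,

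$$\|u\|_X^2\le((X+K)u,u)=2(M^tu,u)\le2\|u\|_{\hat K}\|u\|_X,$$

and $\|u\|_X\simeq|||u|||$. □

The velocity space $V$ is the sum of $\mathcal S_j^d$ and the vector-valued element bubbles of $\mathcal T_j$. The pressure space $Q$ consists of the continuous piecewise linear functions with mean value zero. We have

$$\|v\|_A=|v|_1,\qquad (Bv,q)=-(\operatorname{div}v,q)_0,\qquad \|q\|_G=\|q\|_0,$$

and $C\simeq G$ by the Babuška–Brezzi condition [1] [4]. We write $Z=\ker B$.

The bubbles are $a$-orthogonal to each other and to $\mathcal S_j^d$. The matrix $\hat A$ consists of $d$ copies of $\hat K$ and the exact diagonal block for the bubbles; the latter choice amounts to static condensation. With $R$ acting on each component,

$$\|v\|_{\hat A}^2=|v|_1^2+\|RI_jv\|^2\simeq|||I_jv|||^2+|v-I_jv|_1^2. \tag{2.7}$$

As in [1], bubbles can be used to correct an interpolant. For $z\in C_0^\infty(\Omega)^d$, let $\Pi z\in V$ have the same vertex values and the same element integrals as $z$. The usual interpolation and inverse estimates give

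$$|\Pi z-I_jz|_1+|\Pi z-z|_1\lesssim h_j|z|_2. \tag{2.8}$$

Since pressure gradients are piecewise constant, integration by parts shows that $\Pi z\in Z$ whenever $\operatorname{div}z=0$.

## 3. Analysis of the Inner Iteration.

In this section $d=2$ or $d=3$. We first show that the norms defined by $A$ and $\hat A$ are uniformly equivalent modulo $Z$.

**LEMMA 3.1.** *There is a constant $\gamma$, independent of $j$, such that for every $v\in V$ there is a $\tilde v\in V$ with*

$$B\tilde v=Bv,\qquad\|\tilde v\|_{\hat A}\le\gamma\|v\|_A. \tag{3.1}$$

*Proof.* Choose a smooth function $\theta$ with compact support in $|\xi|<r_0$ that equals $|\xi|^2/(2d-2)$ near the origin. The matrix function

$$\Phi=(\Delta\theta)I-\nabla\nabla^t\theta$$

has divergence-free columns, and $\Phi(0)=I$.

Split $I_jv=\sum_l u_l$ as in (2.1), and put $t_l=2^l\|u_l\|_0$. Then $\sum_l t_l^2\lesssim|v|_1^2$. Define

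$$z_l(\xi)=\sum_{x\in\mathcal N_l}\Phi\big(2^l(\xi-x)\big)\,u_l(x).$$

The terms of this sum are supported in the disjoint balls $U_{l,x}$. Therefore

$$\operatorname{div}z_l=0,\qquad I_lz_l=u_l,\qquad|z_l|_2\lesssim4^l\|u_l\|_0=2^lt_l. \tag{3.2}$$

Let $\tilde v=v-\sum_l\Pi z_l$. Then $B\tilde v=Bv$ and

$$I_j\tilde v=\sum_l(I_l-I_j)z_l.$$

Because $I_kI_l=I_{\min(k,l)}$, the hierarchical components of this function are

$$(I_k-I_{k-1})\tilde v=-\sum_{l<k}(I_k-I_{k-1})z_l.$$

The interpolation estimate $|z-I_kz|_1\lesssim h_k|z|_2$ and (3.2) give

$$|(I_k-I_{k-1})\tilde v|_1\lesssim\sum_{l<k}2^{l-k}t_l,$$

so that $|||I_j\tilde v|||\lesssim|v|_1$. By (2.8), the bubble part satisfies

$$|\tilde v-I_j\tilde v|_1\lesssim|v-I_jv|_1+\sum_{l\le j}2^{l-j}t_l\lesssim|v|_1.$$

With (2.7), the lemma follows. □

**THEOREM 3.2.** *For $d=2,3$,*

$$\gamma^{-2}C\le H\le C. \tag{3.3}$$

*In particular, $H\simeq G$ uniformly in $j$. Furthermore,*

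$$1-\alpha\le1-\delta\le(1+2\gamma)^2(1-\alpha). \tag{3.4}$$

*Proof.* We have

$$\|q\|_C=\max_{v\ne0}\frac{(Bv,q)}{\|v\|_A},\qquad\|q\|_H=\max_{v\ne0}\frac{(Bv,q)}{\|v\|_{\hat A}}.$$

Thus $\hat A\ge A$ gives $H\le C$. If $v$ attains the first maximum, inserting $\tilde v$ in the second gives $\|q\|_H\ge\gamma^{-1}\|q\|_C$.

The first inequality in (3.4) is clear from (1.5). For the second, choose $v$ with $\|v\|_A=1$ and $\|v\|_{\hat A}=(1-\alpha)^{-1/2}$. Then $v-\tilde v\in Z$ and $\|v-\tilde v\|_A\le1+\gamma$. Hence

$$(1-\alpha)^{-1/2}\le\gamma+(1+\gamma)(1-\delta)^{-1/2}\le(1+2\gamma)(1-\delta)^{-1/2}.\qquad\square$$

Theorem 3.2 does not hold for general preconditioners. If $\hat A$ is the diagonal of the nodal stiffness matrix, then $\|v\|_{\hat A}\simeq h_j^{-1}\|v\|_0$ and $\|q\|_H\simeq h_j|q|_1$. In that case $G^{-1}H$ inherits the full condition number $h_j^{-2}$ of $\hat A^{-1}A$.

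The theorem also applies to other solvers. Let $\hat G\simeq G$, and let the eigenvalues of $\hat G^{-1}H$ lie in $[\sigma_-,\sigma_+]$. By [13], the matrix in (1.1), preconditioned by $\operatorname{diag}(\hat A,\hat G)$, has its eigenvalues in

$$\Big[-\sqrt{\sigma_+},\ \tfrac12\big(1-\sqrt{1+4\sigma_-}\big)\Big]\cup\Big[1-\alpha,\ 1+\sqrt{\sigma_+}\Big].$$

Only one of the four endpoints now depends on $j$. The standard estimate for two intervals [7] shows that the minimal residual method needs $O((1-\alpha)^{-1/2})$ steps for a fixed reduction of the preconditioned residual. The general eigenvalue bounds of [14] give $O((1-\alpha)^{-3/4})$.

## 4. Analysis of the Outer Iteration.

In this section $d=2$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the form $\|v\|_{\hat A}^2$ relative to $\|v\|_A^2$ on $V$, and let $\nu_1\ge\nu_2\ge\cdots$ be those on $Z$. Thus

$$\mu_1=(1-\alpha)^{-1},\qquad\nu_1=(1-\delta)^{-1}.$$

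Our aim is to compare the two sequences. We begin with the known order of $\mu_1$, including the short proof.

**LEMMA 4.1.** *$\mu_1\simeq j^2$.*

*Proof.* The upper bound follows from (2.3) and (2.7). For the lower bound, take $x\in\mathcal N_0$ and $u=\sum_{l=0}^j\phi_{l,x}$. By (2.2), $|u|_1^2\lesssim j$. At the midpoint of an edge of $\mathcal T_{k-1}$ ending at $x$, the hierarchical coefficient of $u$ is $-(j-k+1)/2$. Hence $|||u|||^2\gtrsim j^3$. □

To measure peaks, fix a smooth radial function $\rho$ with compact support in $|\xi|<r_0$ and

$$\int\rho\,d\xi=1,\qquad\int|\xi|^2\rho\,d\xi=0. \tag{4.1}$$

Such a function necessarily changes sign. Put $\rho_{k,x}(\xi)=4^k\rho(2^k(\xi-x))$ and

$$D_{k,x}v=v(x)-\int v\,\rho_{k,x}\,d\xi\qquad(0\le k\le j,\ x\in\mathcal N_k). \tag{4.2}$$

By symmetry, $D_{k,x}v=0$ if $v$ is affine on $U_{k,x}$. Let $Dv$ be the family of all the vectors (4.2), measured in the Euclidean norm. The next lemma shows that, up to a bounded term, $R$ sees only these quantities.

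**LEMMA 4.2.** *There are linear maps $L$ and $\mathcal E$ such that, for all $v\in V$,*

$$RI_jv=LDv+\mathcal Ev,\qquad\|L\|\lesssim1,\qquad\|\mathcal Ev\|\lesssim|v|_1. \tag{4.3}$$

*Proof.* Let $J_kv\in\mathcal S_k^2$ have the nodal values $\int v\rho_{k,x}$. Define

$$(Lc)_k=R_k\sum_{x\in\mathcal N_k}c_{k,x}\phi_{k,x},\qquad(\mathcal Ev)_k=R_kJ_kv.$$

The identity in (4.3) holds because $I_kv-J_kv$ has the nodal values $D_{k,x}v$. In two dimensions, (2.6) gives

$$\|R_kf\|^2\lesssim|f|_1^2\lesssim\sum_{x\in\mathcal N_k}|f(x)|^2\qquad(f\in\mathcal S_k^2), \tag{4.4}$$

so that $\|L\|\lesssim1$.

Split $I_jv=\sum_{l\le j}u_l$ as in (2.1), and let $u_{j+1}=v-I_jv$. With $t_l=2^l\|u_l\|_0$, we have $\sum_{l\le j+1}t_l^2\lesssim|v|_1^2$. It is therefore enough to show that

$$\|R_kJ_ku_l\|\lesssim2^{-|k-l|/2}\,t_l. \tag{4.5}$$

The functions $\rho_{k,x}$ of one level have disjoint supports and $\mathcal L^2$ norms of order $2^k$. Thus (4.4) gives $\|R_kJ_ku_l\|\lesssim2^k\|u_l\|_0$, which proves (4.5) for $l\ge k$.

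For $l<k$, write $J_ku_l=u_l-(u_l-J_ku_l)$. The first term is covered by (2.6), since $|u_l|_1\lesssim t_l$. The second has the nodal values $D_{k,x}u_l$. These vanish unless $x$ lies on an edge of $\mathcal T_l$, and in that case

$$|D_{k,x}u_l|^2\lesssim4^{l-k}\sum_{T\in\mathcal T_l,\ x\in T}|u_l|_{1,T}^2.$$

The boundary of each $T\in\mathcal T_l$ contains $O(2^{k-l})$ points of $\mathcal N_k$. Therefore $\sum_x|D_{k,x}u_l|^2\lesssim2^{l-k}t_l^2$, and (4.4) completes the proof of (4.5). □

We study $D$ by duality. Given a family $c=(c_{k,x})$ of vectors in $\mathcal R^2$, set

$$\ell(v)=\sum_{k,x}c_{k,x}\cdot D_{k,x}v,\qquad s_{l,x}=\sum_{k\le l,\ x\in\mathcal N_k}c_{k,x},\qquad\eta=\sqrt{j+1}\,\|c\|.$$

Let $c_k$ and $s_l$ denote the parts of these families on one level. Then $\|s_l\|\le\eta$.

We next construct smooth fields that nearly represent $\ell$. The function $4\rho(2\xi)-\rho(\xi)$ is radial and has integral zero. By the mean value property, its Newtonian potential $\psi$ has compact support in $|\xi|<r_0$. Green's formula and (4.1) give

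$$4\int\psi\,d\xi=\int|\xi|^2\Delta\psi\,d\xi=0,$$

so the argument can be repeated. We obtain smooth radial functions $\psi$ and $\chi$, compactly supported in $|\xi|<r_0$, with

$$-\Delta\psi=4\rho(2\,\cdot)-\rho,\qquad\Delta\chi=\psi.$$

Put $\psi_{l,x}=\psi(2^l(\cdot-x))$ and $\chi_{l,x}=4^{-l}\chi(2^l(\cdot-x))$, and define

$$g=\sum_{l<j}\sum_{x\in\mathcal N_l}\psi_{l,x}s_{l,x},\qquad z=g-\nabla\operatorname{div}\sum_{l<j}\sum_{x\in\mathcal N_l}\chi_{l,x}s_{l,x}. \tag{4.6}$$

Both fields belong to $C_0^\infty(\Omega)^2$, which is why no regularity theory for $\Omega$ will be needed.

Because $-\Delta\psi_{l,x}=\rho_{l+1,x}-\rho_{l,x}$, telescoping gives

$$\ell(v)=a(g,v)+\sum_{x\in\mathcal N_j}s_{j,x}\cdot D_{j,x}v. \tag{4.7}$$

Because $\Delta\chi_{l,x}=\psi_{l,x}$, we have $\operatorname{div}z=0$ and

$$a(g,v)=a(z,v)+(\operatorname{div}g,\operatorname{div}v)_0\qquad(v\in\mathcal H_0^1(\Omega)^2). \tag{4.8}$$

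Finally, the terms of (4.6) on one level have disjoint supports, so scaling gives

$$h_j\big(|g|_2+|z|_2\big)\lesssim\sum_{l<j}2^{l-j}\|s_l\|\lesssim\eta. \tag{4.9}$$

The factor 2 enters through the following lemma.

**LEMMA 4.3.** *$|z|_1^2=\frac12|g|_1^2+O(\eta^2)$.*

*Proof.* Taking $v=z$ and $v=g$ in (4.8) shows that $|z|_1^2=|g|_1^2-\|\operatorname{div}g\|_0^2$. We must therefore estimate $b(g,g)$, where

$$b(u,v)=\tfrac12a(u,v)-(\operatorname{div}u,\operatorname{div}v)_0.$$

Expand $g$ by (4.6), and consider a term $b(\psi_{l,x}s_{l,x},\psi_{m,y}s_{m,y})$ with $l\le m$.

If $x=y$, both functions are radial about the same point. Integration over the angle gives

$$\int\nabla\psi_{l,x}(\nabla\psi_{m,x})^t\,d\xi=\tfrac12a(\psi_{l,x},\psi_{m,x})\,I,$$

and the term vanishes.

If $x\ne y$, we move both derivatives onto $\psi_{l,x}$. Its second derivatives are $O(4^l)$, and $\int|\psi_{m,y}|\lesssim4^{-m}$. The term is therefore $O(4^{l-m}|s_{l,x}||s_{m,y}|)$. It vanishes unless $U_{l,x}$ meets $U_{m,y}$. Since the balls of level $l$ are disjoint, this requires $y\notin\mathcal N_l$, and in particular $m>l$.

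For such $y$, the sum defining $s_{m,y}$ contains only levels $k>l$. Thus

$$\Big(\sum_{y\in\mathcal N_m\setminus\mathcal N_l}|s_{m,y}|^2\Big)^{1/2}\le\sum_{l<k\le m}\|c_k\|.$$

For fixed $l<m$, each ball $U_{l,x}$ meets $O(4^{m-l})$ balls $U_{m,y}$, and each $U_{m,y}$ meets $O(1)$ balls $U_{l,x}$. The Cauchy–Schwarz inequality now gives

$$\begin{aligned}|b(g,g)|&\lesssim\sum_{l<m}2^{l-m}\|s_l\|\sum_{l<k\le m}\|c_k\|\\&\lesssim\sum_{l<k}2^{l-k}\|s_l\|\,\|c_k\|\\&\lesssim\Big(\sum_l\|s_l\|^2\Big)^{1/2}\|c\|\ \le\ \eta^2.\qquad\square\end{aligned}$$

We now return to the discrete spaces. For $W=V$ or $W=Z$, let $\|\ell\|_{W'}$ be the norm of $\ell$ on $W$ with respect to $|\cdot|_1$.

**LEMMA 4.4.** *$\|\ell\|_{V'}^2=|g|_1^2+O(\eta^2)$ and $\|\ell\|_{Z'}^2=|z|_1^2+O(\eta^2)$.*

*Proof.* Let $(W,w)$ be either $(V,g)$ or $(Z,z)$, and write $\ell(v)=a(w,v)+e(v)$. We claim that

$$|e(v)|\lesssim\eta\,\big(|v-w|_1+\eta\big)\qquad(v\in W). \tag{4.10}$$

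Let $\omega_x=\operatorname{supp}\phi_{j,x}$. For every affine field $\lambda$, an inverse estimate for the piecewise polynomial $v-\lambda$ gives

$$|D_{j,x}v|=|D_{j,x}(v-\lambda)|\lesssim h_j\max_{\omega_x}|\nabla(v-\lambda)|\lesssim|v-\lambda|_{1,\omega_x}.$$

Choose $\nabla\lambda$ to be the mean value of $\nabla w$ on $\omega_x$. By the Poincaré inequality,

$$|D_{j,x}v|\lesssim|v-w|_{1,\omega_x}+h_j|w|_{2,\omega_x}.$$

With $\|s_j\|\le\eta$ and (4.9), the sum in (4.7) satisfies the bound (4.10). This proves the claim for $W=V$.

For $W=Z$, there is the additional term $(\operatorname{div}g,\operatorname{div}v)_0$ from (4.8). The function $\operatorname{div}g$ has mean value zero, so its $\mathcal L^2$ projection $q$ onto $Q$ satisfies $\|\operatorname{div}g-q\|_0\lesssim h_j|g|_2\lesssim\eta$. Since $v\in Z$ and $\operatorname{div}z=0$,

$$(\operatorname{div}g,\operatorname{div}v)_0=(\operatorname{div}g-q,\operatorname{div}(v-z))_0.$$

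This proves (4.10) in both cases.

Completing the square, we have

$$\|\ell\|_{W'}^2=\max_{v\in W}\big(2\ell(v)-|v|_1^2\big)=|w|_1^2+\max_{v\in W}\big(2e(v)-|v-w|_1^2\big).$$

By (4.10), the last maximum is at most a constant times $\eta^2$. For the lower bound, take $v=\Pi w\in W$, for which $|v-w|_1\lesssim\eta$ by (2.8) and (4.9). □

**THEOREM 4.5.** *For $d=2$, uniformly for $1\le i\le\dim Z$,*

$$\nu_i=\tfrac12\mu_i+O(j). \tag{4.11}$$

*In particular,*

$$\frac{1-\delta}{1-\alpha}=2+O(1/j). \tag{4.12}$$

*Proof.* Give $V$ and $Z$ the inner product $a$, and let $D_W$ be the restriction of $D$ to $W$. Then $(D_WD_W^*c,c)=\|\ell\|_{W'}^2$. Lemmas 4.3 and 4.4 hold for every $c$, so that

$$\big\|D_ZD_Z^*-\tfrac12D_VD_V^*\big\|\lesssim j.$$

Since $\|L\|\lesssim1$, the same estimate holds with $LD_W$ in place of $D_W$. Let $\sigma_i$ denote singular values in decreasing order, extended by zeros. Weyl's inequality gives

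$$\sigma_i(LD_Z)^2=\tfrac12\sigma_i(LD_V)^2+O(j). \tag{4.13}$$

By (2.7), the singular values of $RI_j$ on $V$ and $Z$ are $\sqrt{\mu_i-1}$ and $\sqrt{\nu_i-1}$. They are $O(j)$ by Lemma 4.1. By Lemma 4.2, they differ from $\sigma_i(LD_V)$ and $\sigma_i(LD_Z)$ by $O(1)$. The corresponding squares therefore differ by $O(j)$, and (4.11) follows from (4.13).

Finally, the left side of (4.12) is $\mu_1/\nu_1$, and $\nu_1\gtrsim j^2$ by (3.4) and Lemma 4.1. □

Note that the proof uses nothing about $L$ except its boundedness. For this reason the limit in (4.12) does not depend on the initial mesh or on the relaxation, although $\alpha$ and $\delta$ do.

## 5. A Fixed Number of Conjugate Gradient Steps as Inner Iteration.

The rate $\delta$ refers to exact solutions of (1.3). The bounds of [3] for inexact solutions are never smaller than $\alpha$, so they cannot show the gain (4.12). We close this gap with a small gain argument of the kind used in control theory. The following theorem is purely algebraic. The inner iteration may be nonlinear and may change from step to step.

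**THEOREM 5.1.** *Let $\hat A\ge A$ and $\tau=\delta+(1-\delta)^2$. Assume that in every outer step*

$$\|p-\hat p\|_H\le\beta\|p\|_H,\qquad\beta\,(\tau^{-1}+\tau^{-2}+\tau^{-3})<1. \tag{5.1}$$

*Then the error after $i$ steps of (1.4) is at most a constant times $\tau^i$, where the constant may depend on the system and the initial error. The condition on $\beta$ always holds for $\beta\le1/6$.*

*Proof.* All norms and adjoints in this proof refer to the inner product defined by $\hat A$. The operator $E=I-\hat A^{-1}A$ is selfadjoint, and $0\le E\le I$. Partition it into blocks $E_{11},E_{12},E_{21},E_{22}$ according to $V=Z^\perp\oplus Z$. The spectrum of $E_{22}$ lies in $[0,\delta]$. Let $P=\hat A^{-1}B^tH^{-1}B$ be the orthogonal projection onto $Z^\perp$.

The map $\hat A^{-1}B^t$ takes the pressures, with the norm $\|\cdot\|_H$, isometrically onto $Z^\perp$. Let $y_i$, $c_i$, and $\hat c_i$ be the images of the pressure error, of $p$, and of $\hat p$ in step $i$. Write the velocity error as $e_i=u_i+z_i$ with $u_i=Pe_i$. Then (1.3) and (1.4) become

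$$c_i=PEe_i-y_i,\qquad y_{i+1}=y_i+\hat c_i,\qquad e_{i+1}=Ee_i-y_{i+1}.$$

It follows that $u_{i+1}=c_i-\hat c_i$, and hence

$$\|u_{i+1}\|\le\beta\|c_i\|,\qquad z_{i+1}=E_{22}z_i+E_{21}u_i. \tag{5.2}$$

For $i\ge1$ we also have $c_i=u_i+PE(e_i-e_{i-1})$. Eliminating $z_i$ by (5.2), we obtain

$$c_i=\sum_{k=0}^iF_{i-k}u_k+w_i. \tag{5.3}$$

Here $w_i$ depends only on the initial error, with $w_i=E_{12}(E_{22}-I)E_{22}^{i-1}z_0$ for $i\ge1$. For $|\zeta|>\delta$,

$$F(\zeta)=\sum_{k\ge0}F_k\zeta^{-k}=I+(1-\zeta^{-1})T(\zeta),\qquad T(\zeta)=E_{11}+E_{12}(\zeta I-E_{22})^{-1}E_{21}.$$

We estimate $F$ on the circle $|\zeta|=\tau$. With $Y=(I-E_{22})^{-1/2}E_{21}$,

$$T(\zeta)=\begin{bmatrix}E_{11}^{1/2}\\Y\end{bmatrix}^*\begin{bmatrix}I&0\\0&(I-E_{22})(\zeta I-E_{22})^{-1}\end{bmatrix}\begin{bmatrix}E_{11}^{1/2}\\Y\end{bmatrix}.$$

The outer factors have norm at most 1, because $I-E_{11}-Y^*Y$ is a Schur complement of $I-E\ge0$. For $0\le\lambda\le\delta$,

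$$\frac{|1-\zeta|(1-\lambda)}{|\zeta-\lambda|}\le(1-\lambda)+\frac{(1-\lambda)^2}{\tau-\lambda}\le1+\tau^{-1}.$$

Indeed, the middle expression is convex in $\lambda$, and its values at the endpoints are $1+\tau^{-1}$ and $2-\delta$. Since $\tau\le1$, we also have $|1-\zeta|\le1+\tau^{-1}$. Therefore

$$\|F(\zeta)\|\le1+\tau^{-1}+\tau^{-2}\qquad(|\zeta|=\tau).$$

For a sequence $u$, let $[u]_n^2=\sum_{i=0}^n\tau^{-2i}\|u_i\|^2$. Since $\delta<\tau$, the quantity $[w]_\infty$ is finite. Apply Parseval's identity to the convolution in (5.3), with $u$ truncated after the index $n$. Together with (5.2), this gives

$$[u]_n\le\|u_0\|+\beta\tau^{-1}[c]_n\le\|u_0\|+\beta\tau^{-1}[w]_\infty+\beta(\tau^{-1}+\tau^{-2}+\tau^{-3})[u]_n.$$

By (5.1), $[u]_n$ is bounded in $n$. Thus $\tau^{-i}u_i$ is bounded. The same is then true of $\tau^{-i}z_i$, by (5.2) and $\delta<\tau$, and of $\tau^{-i}y_i$, since $y_{i+1}=Ee_i-e_{i+1}$.

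Finally, $\tau=1-\delta(1-\delta)\ge3/4$, so that $\tau^{-1}+\tau^{-2}+\tau^{-3}\le148/27<6$. □

Combining the three theorems gives our final result.

**THEOREM 5.2.** *In the setting of section 2, let (1.3) be solved by conjugate gradient steps starting from zero, with a preconditioner $\hat G$ that is spectrally equivalent to $G$ uniformly in $j$. There is a number $s$, independent of $j$, such that with at least $s$ inner steps per outer step the asymptotic rate of convergence of (1.4) is at most*

$$\tau=\delta+(1-\delta)^2.$$

*For $d=2$,*

$$1-\tau=\big(2+O(1/j)\big)(1-\alpha). \tag{5.4}$$

*Proof.* By Theorem 3.2, the condition number of $\hat G^{-1}H$ has a bound $\kappa$ independent of $j$. Choose $s$ with

$$2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^s\le\frac16.$$

The usual error estimate for conjugate gradients then gives (5.1), and Theorem 5.1 applies. Since $1-\tau=\delta(1-\delta)$, and $\delta=1-O(j^{-2})$ for $d=2$, (5.4) follows from (4.12). □

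Each outer step thus costs a bounded number of multigrid cycles. The estimate (1.6) guarantees the same inner accuracy only with $O(j)$ cycles in two dimensions and $O(2^{j/2})$ in three.

## 6. A Comparison with the Driven Cavity Computations.

Table 6.1 lists the rates measured in [3, Table 5.1] on the unit square, together with quantities derived from them. Our $j$ is the level number of [3] minus one. The rate $\delta_1$ was obtained with one inner step. For $\delta$ we use the rate obtained with twenty.

| $j$ | $\delta_1$ | $\alpha$ | $\delta$ | $\alpha/\delta$ | $(1-\delta)/(1-\alpha)$ | $\nu_1-\mu_1/2$ |
|---|---|---|---|---|---|---|
| 1 | 0.88 | 0.466 | 0.347 | 1.34 | 1.22 | 0.60 |
| 2 | 0.89 | 0.638 | 0.523 | 1.22 | 1.32 | 0.72 |
| 3 | 0.89 | 0.731 | 0.622 | 1.17 | 1.41 | 0.79 |
| 4 | 0.90 | 0.792 | 0.694 | 1.14 | 1.47 | 0.86 |

*Table 6.1. Rates of convergence from [3], and the quantities of Theorem 4.5.*

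The rate $\delta_1$ hardly changes with $j$, as one would expect from Theorem 3.2. The authors of [3] observed that $\alpha/\delta$ appears to tend to 1, and (3.4) confirms this, since both rates tend to 1. The ratio of the iteration counts, however, is $\log\delta/\log\alpha$, which behaves like $(1-\delta)/(1-\alpha)$. This quotient increases in the table, and by Theorem 4.5 it tends to 2. Four refinements are too few to display the limit, but the slow growth of the last column is consistent with (4.11).

Our proofs are restricted to uniform refinement. In three dimensions, (3.4) shows that $(1-\delta)/(1-\alpha)$ remains bounded, but we have not determined whether it has a limit.
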